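# The Exact Convergence Rate of Random Conic Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Conic Pursuit minimizes a convex function over $d\times d$ positive semidefinite matrices by repeatedly combining its iterate with a random rank one matrix. Its published guarantee is an $O(1/t)$ rate whose constant has an unknown dependence on $d$. We show that the dimension enters the exponent. For every $d\ge3$ the worst-case rate is $\Theta(t^{-2/d})$, so the published guarantee is false. Under standard nondegeneracy conditions we find the rate on every instance, and its exponent depends only on $d$ and the rank of the solution. The loss is caused by a parameter introduced for numerical stability. Drawing that parameter at random restores the optimal exponent on these instances, with an asymptotic constant quadratic in $d$. However, every sampling scheme that sees only its own samples and the iterates can be held up for exponentially many iterations.

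## 1 Introduction

Solvers for semidefinite programs usually enforce the positive semidefinite (PSD) constraint by computing factorizations or eigenvectors. Random Conic Pursuit, due to Kleiner, Rahimi and Jordan [8], uses sampling instead. It draws a Gaussian vector $x$ whose covariance is close to the current iterate $X$, and moves to the best nonnegative combination of $X$ and $xx'$. For the problem

$$\min_{X\succeq0} f(X), \tag{1}$$

with $f$ smooth and convex, Theorem 1 of [8] asserts that the expected error after $t$ iterations is $O(1/t)$. Its authors caution that the constant might depend badly on the dimension and on the solution. Stich, Müller and Gärtner [12] likewise record the dependence on dimension as unknown.

We ask a different question: does the *exponent* depend on the problem, and if so, on what? It does. In the worst case it equals $2/d$. On a nondegenerate problem whose solution has rank $r$, it equals $2/(d-r+2)$ for $2\le r\le d-1$ and $2/(d-1)$ for $r=1$. Convergence is geometric for $r=d$.

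The proof in [8] reweights the sample $xx'$ by a positive function so that its mean is the solution $X^*$. No such weight exists when $X^*$ is singular, because $(v'x)^2>0$ almost surely for a nonzero $v$ in the kernel of $X^*$. Our lower bounds show that the conclusion fails as well.

After describing the algorithm and two applications, we prove these rates. We then examine how much can be recovered by changing the sampling scheme.

## 2 Random Conic Pursuit

Throughout, $d\ge2$, $\|\cdot\|$ is the Frobenius norm, and $f$ is a convex function on symmetric matrices with $L$-Lipschitz gradient. We assume that $X_0\succ0$ and that the sublevel set $\{X\succeq0: f(X)\le f(X_0)\}$ is bounded. On this set, let $R$ bound the trace, and let $B\ge LR$ bound the spectral norm of $\nabla f$. Fix a minimizer $X^*$ and write

$$\tau=\operatorname{tr}X^*,\qquad G^*=\nabla f(X^*),\qquad \varepsilon_t=f(X_t)-f(X^*).$$

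> **Algorithm 1: Random Conic Pursuit**
>
> **Input:** a problem (1), an initial iterate $X_0$, parameters $\kappa_t\in(0,1)$
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Sample $x_t\sim\mathcal N(0,\Sigma)$ with $\Sigma=(1-\kappa_t)X_{t-1}+\kappa_tI$.
> 2. Let $X_t$ minimize $f$ over $\{\alpha x_tx_t'+\beta X_{t-1}:\alpha,\beta\ge0\}$, keeping $X_{t-1}$ if it is a minimizer.

In [8], $\kappa_t$ is a constant $\kappa$. There $\Sigma$ is refreshed only after a step with $\alpha>0$. This makes a difference only while the iterate is still a multiple of $X_0$, and our results hold for both versions.

We call (1) **regular of rank $r\ge1$** if:

- $X^*$ has rank $r$ and $G^*$ has rank $m=d-r$ (strict complementarity);
- $f$ is twice continuously differentiable near $X^*$, and $\nabla^2f(X^*)$ is positive definite on the symmetric matrices whose range lies in that of $X^*$.

We record some elementary facts about one step. Let $X=X_t$ with $t\ge1$, let $\varepsilon$ be its error, and put

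$$G=\nabla f(X),\qquad \gamma=-\lambda_{\min}(G),\qquad H=G+\gamma I\succeq0 .$$

Let $w$ be the next sample, normalized to unit length. A superscript $+$ marks quantities after the step, and expectations of such quantities are conditional on the past.

Since $X$ is optimal on its own ray, $\langle G,X\rangle=0$. Convexity then gives

$$\varepsilon\le-\langle G,X^*\rangle=\gamma\tau-\langle H,X^*\rangle\le\gamma\tau. \tag{2}$$

If $w'Gw\ge0$, then $X^+=X$. Otherwise, comparison with $X+L^{-1}|w'Gw|\,ww'$ gives

$$\varepsilon-\varepsilon^+\ge (w'Gw)^2/(2L). \tag{3}$$

The density of $w$ with respect to the uniform distribution on the sphere is

$$q(w)=\det(\Sigma)^{-1/2}(w'\Sigma^{-1}w)^{-d/2}. \tag{4}$$

These facts suggest the answer. Near a singular solution, a sample helps only if its $m$ coordinates outside the range of $X^*$ are all of order $\sqrt\varepsilon$. For fixed $\kappa$ this has probability about $(\varepsilon/\kappa)^{m/2}$. A helpful sample gains about $\varepsilon^2$, except when $r=1$, where a long step gains about $\varepsilon$. The main difficulty is that $\gamma$ can be much larger than $\varepsilon$. A lower bound must show that such episodes do not accelerate the method.

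## 3 Applications

The following table summarizes Theorem 2 below, for a regular problem and fixed $\kappa$.

| rank of $X^*$ | expected error as $t\to\infty$ |
|---|---|
| $r=1$ | $\Theta\big(\kappa\,t^{-2/(d-1)}\big)$ |
| $2\le r\le d-1$ | $\Theta\big((\kappa^{(d-r)/2}/t)^{2/(d-r+2)}\big)$ |
| $r=d$ | $e^{-\Omega(t)}$ |

### 3.1 Projection onto the PSD Cone

For $d\ge3$, let

$$f(X)=\tfrac12\|X-A\|^2,\qquad A=\operatorname{diag}(1,1,-1,\dots,-1). \tag{5}$$

Here $X^*=\operatorname{diag}(I_2,0)$ and $G^*=\operatorname{diag}(0,I_{d-2})$, so the problem is regular of rank two. It satisfies every hypothesis of [8, Theorem 1], yet its expected error is $\Theta(t^{-2/d})$. Thus the worst case occurs on a quadratic with identity Hessian. With the random $\kappa_t$ of Theorem 4, the expected error is asymptotically $O(d^2/t)$.

### 3.2 Maximum Variance Unfolding

The unfolding problem in [8] minimizes a convex quadratic over PSD matrices on the subspace $\mathbf 1^\perp$. For a connected neighborhood graph it is an instance of (1). If it is regular and the optimal embedding is planar, Algorithm 1 with fixed $\kappa$ on this subspace has the worst possible exponent. This is consistent with the experiments of [8], where the default sampling scheme was replaced by a gradient-based one for this problem alone.

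## 4 Analysis

We will use the following fact. Suppose $\mathbb E\varepsilon^+\le\varepsilon-\theta\varepsilon^{1+p}$ at each of $t$ consecutive steps, with $\theta,p>0$. Then the expected error after those steps is at most

$$(\theta pt)^{-1/p}. \tag{6}$$

Indeed, Jensen's inequality and $(1-z)^{-p}\ge1+pz$ show that the $(-p)$th power of the expected error grows by at least $\theta p$ per step.

### 4.1 The Worst-Case Rate

**Theorem 1** (Upper bound for every smooth convex $f$). *Let $\kappa_t=\kappa$ and $\Lambda=8(1+R/\kappa)B\tau$. For all $t\ge1$,*

$$\mathbb E\,\varepsilon_{t+1}\le\Lambda\left(\frac{72}{dt}\right)^{2/d}.$$

*Proof.* By (6), it suffices to show that whenever $\varepsilon>0$,

$$\mathbb E\varepsilon^+\le\varepsilon-\frac{\varepsilon}{36}\left(\frac\varepsilon\Lambda\right)^{d/2}. \tag{7}$$

By (2), $\tau>0$. Work in an eigenbasis of $H$, with eigenvalues $0=h_1\le h_2\le\dots\le h_d\le2B$. Define

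$$Z=X^*/\tau,\qquad b=\langle H,Z\rangle+\frac{\varepsilon}{2\tau},\qquad h=\max(h_2,b).$$

By (2), $\varepsilon/(2\tau)\le b\le\gamma\le B$, and so $h\le2B$. Consider the set of unit vectors

$$\mathcal A=\Big\{w:\ w_2^2\le\frac b{2h},\quad \sum_{j\ge3}w_j^2\le\frac b{4B}\Big\}.$$

The area of the unit sphere is $2\pi$ times the volume of the unit ball in $\mathbb R^{d-2}$. Deleting the first coordinate does not increase area on either hemisphere. Also, (4) gives $q\ge(1+R/\kappa)^{-d/2}$. Therefore

$$\mathbb P(w\in\mathcal A)\ge\Big(1+\frac R\kappa\Big)^{-d/2}\frac{\sqrt2}{\pi}\sqrt{\frac bh}\,\Big(\frac b{4B}\Big)^{(d-2)/2}. \tag{8}$$

Let $w\in\mathcal A$. Then $w'Hw\le b$ and $1-w_1^2\le b/h$. We also have $1-Z_{11}\le b/h$. This is trivial if $h=b$, and otherwise follows from $h_2(1-Z_{11})\le\langle H,Z\rangle$. Every PSD matrix $W$ of unit trace satisfies

$$\|W-e_1e_1'\|^2\le2(1-W_{11}), \tag{9}$$

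so $\|ww'-Z\|^2\le8b/h$.

For $0\le a\le1/2$, the candidate $(1-a)X+a\tau ww'$ is the midpoint of $X+2a(X^*-X)$ and $X+2a\tau(ww'-Z)$. Bound $f$ at the first point by convexity and at the second by smoothness, and average. This gives

$$\varepsilon^+\le\varepsilon-a\varepsilon+a\tau\langle H,ww'-Z\rangle+La^2\tau^2\|ww'-Z\|^2\le\varepsilon-\frac{a\varepsilon}2+8La^2\tau^2\frac bh ,$$

where $H$ replaces $G$ because $ww'-Z$ is traceless. Take $a=\frac{\varepsilon}{32B\tau}\sqrt{h/b}$. This is at most $1/16$, since $h/b\le4B\tau/\varepsilon$ and $\varepsilon\le B\tau$. As $L\tau\le B$, the last term is at most $a\varepsilon/4$. Hence

$$\varepsilon-\varepsilon^+\ge\frac{\varepsilon^2}{128B\tau}\sqrt{\frac hb}\qquad\text{on }\mathcal A.$$

On multiplying by (8), the square roots cancel. Then $b\ge\varepsilon/(2\tau)$ and $\sqrt2/(16\pi)>1/36$ give (7). □

The cancellation is what yields the sharp exponent. A large second eigenvalue makes helpful samples rarer, but it allows proportionally longer steps.

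### 4.2 The Rate on Each Regular Instance

From now on, $c$ and $C$ denote positive constants that depend only on $f$ (and hence on $d$). They may change between occurrences.

**Theorem 2** (Exact rate). *Let (1) be regular of rank $r$, and let $\kappa_t=\kappa$. If $r=d$, then $\mathbb E\varepsilon_t$ decays geometrically. If $r<d$, put*

$$p=\begin{cases}m/2,&r=1,\\ 1+m/2,&r\ge2,\end{cases}\qquad \delta_t=\big(\kappa^{m/2}/t\big)^{1/p}.$$

*Then*

$$\limsup_{t\to\infty}\frac{\mathbb E\varepsilon_t}{\delta_t}\le C,\qquad \limsup_{t\to\infty}\mathbb P(\varepsilon_t\le y\delta_t)\le Cy^p\quad\text{for every }y>0.$$

*In particular, $c\delta_t\le\mathbb E\varepsilon_t\le C\delta_t$ for all sufficiently large $t$.*

Optimality gives $G^*\succeq0$ and $G^*X^*=0$. Choose coordinates in which $X^*=\operatorname{diag}(X^*_{11},0)$ and $G^*=\operatorname{diag}(0,G^*_{22})$, with both blocks positive definite. The linear function $s(Y)=\langle G^*,Y\rangle$ measures the mass of a PSD matrix $Y$ outside the range of $X^*$. We write $s=s(X)$. By convexity, $0\le s\le\varepsilon$.

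**Lemma 1.** *There is $\bar\varepsilon>0$ such that the following hold whenever $0<\varepsilon\le\bar\varepsilon$.*

*(a) $\|X-X^*\|$, $\|G-G^*\|$ and $\gamma$ are at most $C\sqrt\varepsilon$.*

*(b) The $r$ smallest eigenvalues of $H$ are at most $C\gamma$, and the others lie in $[c,C]$.*

*(c) $\varepsilon\le C(s+\gamma^2)$.*

*(d) If $r\ge2$, then for every sample the step $D=X^+-X$ satisfies*

$$\|D\|\le C\gamma,\qquad \varepsilon-\varepsilon^+\ge c\|D\|^2,\qquad s^+\ge(1-C\|D\|)s.$$

*Proof.* Let $Y_\perp$ denote $Y$ with its block $Y_{11}$ set to zero. For $Y\succeq0$, the inequalities $Y_{ij}^2\le Y_{ii}Y_{jj}$ between entries give

$$\|Y_\perp\|^2\le2\operatorname{tr}Y\operatorname{tr}Y_{22}\le C\,s(Y)\operatorname{tr}Y. \tag{10}$$

Near $X^*$ the Hessian is PSD, bounded by $L$, and uniformly positive definite on the first block. The triangle inequality for its seminorm therefore gives, for every symmetric $D$,

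$$\nabla^2f[D,D]\ge c\|D\|^2-C\|D_\perp\|^2. \tag{11}$$

(a) Put $\Delta=X-X^*$. For any PSD $X$ near $X^*$, Taylor's theorem with (10) and (11) gives $\varepsilon\ge c\|\Delta\|^2-Cs$. Hence $\|\Delta\|^2\le C\varepsilon$. So $X^*$ is the unique minimizer, and by compactness a small error forces $X$ into this neighborhood. Finally, $\gamma\le\|G-G^*\|\le L\|\Delta\|$.

(b) By (2), $\langle H,X^*\rangle\le\gamma\tau$, so $\|H_{11}\|\le C\gamma$. The Courant–Fischer theorem bounds the $r$ smallest eigenvalues. By (a), the others are within $C\sqrt\varepsilon$ of the positive eigenvalues of $G^*$.

(c) We have $\|G_{11}\|\le C\gamma$ and $G^*_{11}=0$. Thus

$$\varepsilon\le\langle G,\Delta\rangle\le s+\|G_{11}\|\|\Delta\|+\|G-G^*\|\|X_\perp\|\le s+C\sqrt\varepsilon\,(\gamma+\sqrt s).$$

The last term is at most $\varepsilon/2+C(\gamma^2+s)$.

(d) We may assume $w'Gw<0$. Write $D=\alpha ww'+(\beta-1)X$. Since $r\ge2$, there is a unit vector $v\perp w$ with $v'Xv\ge c$. Evaluating $v'Dv$ gives $|\beta-1|\le C\|D\|$, and then $\alpha\le C\|D\|$. The third claim follows from $s^+\ge\beta s$.

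Next, $s(ww')\le\|G-G^*\|\le C\sqrt\varepsilon$, so (10) gives $\|D_\perp\|\le C\varepsilon^{1/4}\|D\|$. The whole segment from $X$ to $X^+$ has error at most $\bar\varepsilon$. By (11), the function $\phi(z)=f(X+zD)$ therefore satisfies $\phi''\ge c\|D\|^2$ on $[0,1]$. Optimality of $X^+$ gives $\phi'(1)\le0$, which proves the second claim. For the first,

$$c\|D\|^2\le-\phi'(0)=-\alpha\,w'Gw\le C\gamma\|D\|.\qquad\square$$

**Lemma 2.** *Let $\kappa_t=\kappa$ and $\nu=\kappa^{-m/2}$. After decreasing $\bar\varepsilon$ in a way that depends on $\kappa$, for $0<\varepsilon\le\bar\varepsilon$ and $0<z\le\bar\varepsilon$ we have*

$$\mathbb P(w'Gw\le-\gamma/2)\ge c\nu\gamma^{m/2},\qquad \mathbb P(w'Gw<0)\le C\nu\gamma^{m/2},\qquad \mathbb P(s(ww')\le z)\le C\nu z^{m/2}.$$

*Proof.* If $X=X^*$ and $w$ lies in the range of $X^*$, then (4) gives $c\nu\le q(w)\le C\nu$. On each of the three events, $s(ww')\le C\sqrt{\bar\varepsilon}$. By continuity the same density bounds hold there once $\bar\varepsilon$ is small. It remains to estimate uniform measures.

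Use an eigenbasis of $H$ and Lemma 1(b). The first event is $\{w'Hw\le\gamma/2\}$, which contains

$$\Big\{\sum_{2\le j\le r}w_j^2\le c,\quad \sum_{j>r}w_j^2\le c\gamma\Big\}.$$

The second is $\{w'Hw<\gamma\}$, which is contained in $\{\sum_{j>r}w_j^2\le C\gamma\}$. Both comparison sets have uniform measure of order $\gamma^{m/2}$. The third event is treated like the second, in an eigenbasis of $G^*$. □

*Proof of Theorem 2.* Let $T$ be the first $t\ge1$ with $\varepsilon_t\le\bar\varepsilon$. From time $1$ until $T$, (7) contracts the expected error by a fixed factor $\rho<1$. Hence $\bar\varepsilon\,\mathbb P(T>t)\le\rho^{t-1}\varepsilon_0$.

**Upper bounds.** From time $T$ on, (3) and Lemma 2 give

$$\varepsilon-\mathbb E\varepsilon^+\ge c\nu\gamma^{2+m/2}. \tag{12}$$

If $r=d$, then $s=0$, and Lemma 1(c) gives $\gamma^2\ge c\varepsilon$. Convergence is therefore geometric. If $2\le r<d$, then by (2) the right side of (12) is at least $c\nu\varepsilon^{1+p}$.

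If $r=1$, let $\hat X=X/\operatorname{tr}X$, so that $\langle H,\hat X\rangle=\gamma$. When $w'Gw\le-\gamma/2$, Lemma 1(b) and (9) give $\|ww'-\hat X\|^2\le C\gamma$. The candidate $X+a(ww'-\hat X)$ is available for $0\le a\le\operatorname{tr}X$, and it lowers $f$ by at least $a\gamma/2-Ca^2\gamma$. A small constant $a$ gains $c\gamma$. By Lemma 2 and (2), the expected gain is again at least $c\nu\varepsilon^{1+p}$.

In both singular cases, (6) yields $\mathbb E\varepsilon_t\le\varepsilon_0\mathbb P(T>t/2)+C\delta_t$.

**Lower bound for $r=1$.** Whenever $r<d$, the function $s$ is positive at $X_0$ and almost surely positive at every $x_ix_i'$. It is therefore positive at every nonzero iterate, and in particular from time $T$ on.

For $t\ge T$, the iterate $X_t$ has trace at least $c$. It is a nonnegative combination of $X_T$ and the normalized samples $w_iw_i'$ with $T<i\le t$. Hence

$$\varepsilon_t\ge s(X_t)\ge c\min\Big\{s(X_T),\ \min_{T<i\le t}s(w_iw_i')\Big\}.$$

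Lemma 2 and a union bound give

$$\mathbb P(\varepsilon_t\le y\delta_t)\le o(1)+C\nu t(y\delta_t)^{m/2}=o(1)+Cy^p.$$

**Lower bound for $2\le r<d$.** We use the potential

$$\Phi=\varepsilon/s^{p+1}\ \ge\ \varepsilon^{-p}.$$

By Lemma 1(d),

$$\Phi^+\le s^{-p-1}\big(\varepsilon^++C\gamma\varepsilon\,1[w'Gw<0]\big).$$

Take expectations, using (12) and Lemma 2. Since $p=1+m/2$,

$$\mathbb E\Phi^+-\Phi\le\frac{\nu\gamma^p}{s^{p+1}}\,(C\varepsilon-c\gamma). \tag{13}$$

If the right side is positive, then $\gamma\le C\varepsilon$. Lemma 1(c) then gives $\varepsilon\le Cs+C\varepsilon^2$, and so $\varepsilon\le Cs$ when $\bar\varepsilon$ is small. Thus the right side of (13) is always at most $C\nu$.

Condition on the history up to $T$ and apply Markov's inequality to $\Phi_t$:

$$\mathbb P(\varepsilon_t\le y\delta_t)\le\mathbb P(T>t)+\mathbb P(\Phi_T>\sqrt t)+(\sqrt t+C\nu t)(y\delta_t)^p.$$

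Since $\nu t\delta_t^p=1$, the right side tends to $Cy^p$. In both cases, choosing $y$ with $Cy^p=1/2$ gives the lower bound on $\mathbb E\varepsilon_t$. □

Theorem 1 and example (5) together show that the worst-case rate is $\Theta(t^{-2/d})$ for every $d\ge3$. The $O(1/t)$ rate fails on every regular problem with $2\le r<d$, and on every regular problem of rank one when $d\ge4$.

### 4.3 Other Sampling Schemes

The general algorithm of [8] allows other sampling distributions. Call a scheme **blind** if it generates $x_t$ from the earlier iterates, the earlier samples and its own randomness, with no other access to $f$. This includes every prescribed or random schedule for $\kappa_t$.

**Theorem 3** (Lower bound for blind schemes). *Let $d\ge3$ and $X_0=I/d$. For every blind scheme, $t\ge1$ and $0<y\le1/2$, there is a regular problem of rank one with $L=1$ and $R=B=5$ on which*

$$\mathbb P(\varepsilon_t<y)\le t\,y^{(d-1)/2}.$$

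*In particular, for each $t$ some such problem has $\mathbb E\varepsilon_t\ge\frac14t^{-2/(d-1)}$.*

*Proof.* For a unit vector $u$, let

$$f_u(X)=(1-y)\operatorname{tr}X-u'Xu+\tfrac12\max(u'Xu-1,0)^2 .$$

The minimizer is $(1+y)uu'$, with value $-y-y^2/2$ and gradient $(1-y)(I-uu')$, so the problem is regular. The last two terms sum to at least $-3/2$, and $f_u(X_0)\le1$. Hence $\operatorname{tr}X\le5$ on the sublevel set, and the gradient has spectral norm at most $4$ there.

Run the scheme on the fictitious iterates $X_1=X_2=\dots=0$. The resulting directions $w_1,\dots,w_t$ do not depend on $u$. Suppose $(u'w_i)^2<1-y$ for all $i$. Then the linear part of $f_u$ is positive at $X_0$ and at each $w_iw_i'$, so zero is the unique solution of every subproblem. The real run then coincides with the fictitious one, and $\varepsilon_t\ge y$.

For uniformly random $u$, the variable $1-(u'w_i)^2$ has density proportional to $z^{(d-3)/2}(1-z)^{-1/2}$ on $[0,1]$. The second factor is increasing, so this variable is at most $y$ with probability at most $y^{(d-1)/2}$. A union bound and averaging over $u$ prove the first claim. For the second, take $y=\frac12t^{-2/(d-1)}$. □

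For bounds that hold uniformly over problems, no blind scheme can raise the exponent $2/d$ beyond $2/(d-1)$. Taking $y=1/2$ shows that even constant accuracy can require $\Omega(2^{d/2})$ iterations.

### 4.4 Recovering the $1/t$ Rate

On a fixed regular problem, a blind scheme can do much better. It should use $\kappa_t$ proportional to the current error. The error is unknown, but a heavy-tailed guess is right often enough.

Let $\lambda$ and $\omega$ be the smallest positive eigenvalues of $X^*$ and $G^*$. Let $\mu>0$ satisfy $f(X)-f(X^*)\ge\mu\|X-X^*\|^2$ for PSD $X$ near $X^*$, as in the proof of Lemma 1(a). Put $K=1/(\mu\lambda)+1/\omega$.

**Theorem 4** (A random $\kappa_t$ attains the optimal exponent). *Let (1) be regular of rank $r<d$.*

*(a) Let $\kappa_t=\min\{1/2,\ 1/(tU_t^2)\}$, where the $U_t$ are independent and uniform on $(0,1)$. Then, for an absolute constant $C_0$,*

$$\limsup_{t\to\infty}\ t\,\mathbb E\varepsilon_t\le C_0\,K(\operatorname{tr}G^*)^2(1+KL\tau^2)^2 .$$

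*(b) If $r\ge2$, then every scheme whose samples have conditional densities, blind or not, satisfies $\limsup_t t\varepsilon_t\ge c$ almost surely.*

*Proof.* (a) Write $M=K(\operatorname{tr}G^*)^2$ and $N=KL\tau^2$. We first analyze one step with $\varepsilon\le\bar\varepsilon$, decreasing $\bar\varepsilon$ as needed.

Factor $X=VV'$ with $V$ block lower triangular and $V_{11}=X_{11}^{1/2}$. Let $E=(X^*)^{1/2}-V$. The identity

$$X_{11}^{1/2}E_{11}+E_{11}(X^*_{11})^{1/2}=X^*_{11}-X_{11}$$

gives $\|E_{11}\|^2\le\|X-X^*\|^2/\lambda$. Hence $\|E\|^2=\|E_{11}\|^2+\operatorname{tr}X_{22}\le K\varepsilon$. Substituting $X^*=(V+E)(V+E)'$ into (2) yields

$$\varepsilon\le2\|GV\|\sqrt{K\varepsilon}+\gamma K\varepsilon .$$

By Lemma 1(a) we may assume $\gamma K\le1/2$. Thus $\operatorname{tr}(GXG)=\|GV\|^2\ge\varepsilon/(16K)$.

Condition on $\kappa_t=\kappa\le1/2$. The variable $Q=x'Gx$ has mean $\kappa\operatorname{tr}G\le2\kappa\operatorname{tr}G^*$ and variance

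$$\sigma^2=2\operatorname{tr}(G\Sigma G\Sigma)\ge4\kappa(1-\kappa)\operatorname{tr}(GXG)\ge\frac{\kappa\varepsilon}{8K}.$$

A centered Gaussian quadratic form has fourth moment at most $15\sigma^4$. By Hölder's inequality, its negative part has mean at least $\sigma/8$. The Paley–Zygmund inequality then gives

$$\mathbb P(Q-\mathbb EQ\le-\sigma/16)\ge1/256 .$$

Suppose $\kappa\le k:=c_1\varepsilon/M$, where $c_1=2^{-15}$. Then $\mathbb EQ\le\sigma/32$. For small $\bar\varepsilon$ we also have $k<1/2$ and $\operatorname{tr}\Sigma\le2\tau$. By Markov's inequality, with probability at least $1/512$ both $Q\le-\sigma/32$ and $x'x\le1024\tau$. By (3), the expected gain is at least $c_2\kappa\varepsilon/N$, with $c_2>0$ absolute.

Now average over $\kappa_t$. Direct integration gives $\mathbb E\big[\kappa_t1[\kappa_t\le k]\big]\ge(\sqrt{tk}-1)/t$. Let $T$ again be the first $t\ge1$ with $\varepsilon_t\le\bar\varepsilon$, and let $e_t$ be the expectation of $\varepsilon_t$ given the history up to $T$. Jensen's inequality gives, for $t>T$,

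$$e_t\le e_{t-1}\left[1-\frac{c_2}{Nt}\left(\sqrt{\frac{c_1te_{t-1}}{M}}-1\right)\right].$$

Put $\Gamma=(M/c_1)(1+2N/c_2)^2$. If $te_{t-1}\ge\Gamma$, then $e_t\le(1-2/t)e_{t-1}$. Otherwise $e_t\le e_{t-1}\le\Gamma/t$. By induction,

$$e_t\le\max\{\Gamma/t,\ \varepsilon_0T^2/t^2\},$$

and this holds trivially for $t\le T$.

It remains to check that $\mathbb ET^2<\infty$. We have $\kappa_t=1/2$ with probability at least $t^{-1/2}$. Before time $T$, (7) therefore contracts the expected error by a factor $1-\Omega(t^{-1/2})$. This gives $\mathbb P(T>t)\le e^{-\Omega(\sqrt t)}$ for large $t$.

(b) As in the proof of Theorem 2, almost surely $s$ is positive at every nonzero iterate. Suppose that on such a trajectory $\varepsilon_t\le y/t$ for all large $t$. Lemma 1(d) and the Cauchy–Schwarz inequality give

$$\sum_{t<i\le2t}\|X_i-X_{i-1}\|\le C\sqrt{t\varepsilon_t}\le C\sqrt y .$$

By Lemma 1(d) again, $s(X_{2t})\ge(1-C\sqrt y)\,s(X_t)$. For a small enough constant $y$ this factor is at least $3/4$. Iterating contradicts $0<s(X_t)\le y/t$. □

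Since $\operatorname{tr}G^*\le dB$, the constant in (a) is $O(d^2)$ when $K$, $L$, $B$ and $\tau$ are bounded. Theorem 3 shows that the time before this bound takes effect can be exponential in $d$.

## 5 Related Work

The algorithm and the only previous rate for it that we know of are in [8]. That paper inspired Random Pursuit [12], which searches along random lines in $\mathbb R^n$ and has error $O(n/t)$. With no boundary present, the dimension affects only the constant there. Poirion, Pokutta and Takeda [10] observe that random subspaces can miss the narrow descent cones near a corner, and they work under regularity conditions that exclude this. Theorems 1 and 2 give the exact price of the analogous effect on the PSD cone.

Frank–Wolfe methods compute their rank one direction from the gradient, so they are not blind. They attain $O(1/t)$ over the PSD matrices of unit trace [7], and variants that also remove mass converge linearly under conditions similar to ours [6]. Quadratic growth as in Lemma 1(a) is a known consequence of strict complementarity; see [3]. The long step that we use for $r=1$ is the mechanism of Garber's rank one analysis [5].

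Theorem 4(b) adapts the zigzagging argument of Canon and Cullum [2], which bounds the error from below infinitely often. The potential $\varepsilon/s^{p+1}$ is what gives matching bounds at all large times in Theorem 2. Hiding a random direction, as in Theorem 3, is a standard device in oracle complexity [9].

Shrinking the scale of a random search is classical [11], and drawing the scale from a heavy-tailed law is used in evolutionary computation [4]. The factored gradient inequality in Theorem 4(a) is of the kind used in [1].

## 6 Conclusion

With its default sampling scheme, Random Conic Pursuit has worst-case rate $\Theta(t^{-2/d})$ for $d\ge3$. On regular problems the rank of the solution determines the exponent, and rank two is the worst. Randomizing the stability parameter recovers a $1/t$ rate on these problems, although no blind scheme avoids an exponential delay in the worst case. Theorems 2 and 4 are asymptotic, and our analysis does not cover additional inequality constraints. It also remains open where the best uniform exponent for blind schemes lies between $2/d$ and $2/(d-1)$.
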